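# Sharp rates for Gibbs measures with Riesz-type interactions of limited smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ particles on the torus whose interaction is comparable to the Riesz kernel $|x|^{-s}$, $0<s<d$, both pointwise and in Fourier space, and obeys the natural derivative bounds up to order $k$. We determine the worst-case error of the mean-field approximation to the minimal energy, and to the free energy at fixed temperature. It is $N^{-k/(s+k)}$ if $k<d-s$ and $N^{s/d-1}(\log N)^{s/d}$ if $k=d-s$. Both exceed the Riesz rate $N^{s/d-1}$. For $k<d-s$ we also determine the worst-case size of linear statistics at each regularity of the test function, with lower bounds along a subsequence of $N$. The upper bounds for the Gibbs measure assume an equilibrium density bounded above and below, and the examples have no confining potential. It follows that, for $s<d-1$, Padilla-Garza's partition function and concentration estimates become false if his heat kernel hypothesis is dropped.

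## 1. Introduction and motivation

Consider $N\ge2$ particles $X_N=(x_1,\dots,x_N)$ on $\mathbf T^d=\mathbf R^d/\mathbf Z^d$, with Hamiltonian and Gibbs measure
$$
\mathcal H_N(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i}V(x_i),\qquad \mathrm d\mathbf P_{N,\beta}=\frac{1}{Z^V_{N,\beta}}e^{-\beta\mathcal H_N}\,\mathrm dX_N .
$$
The inverse temperature $\beta$ may depend on $N$. We set $\theta=N\beta$ and write $\mathbb E$ for expectation under $\mathbf P_{N,\beta}$. When $\theta\to\infty$, the empirical measure $\mathrm{emp}_N=\frac1N\sum_i\delta_{x_i}$ is expected to approach the equilibrium measure. This is the probability measure that minimizes
$$
\mathcal E_V(\mu)=\iint g(x-y)\,\mathrm d\mu(x)\,\mathrm d\mu(y)+\int V\,\mathrm d\mu .
$$

Fix $0<s<d$ and put $\gamma=d-s$. The model interaction is the periodic Riesz kernel $g_0$, given by $\widehat g_0(0)=0$ and $\widehat g_0(m)=|m|^{-\gamma}$ for $m\in\mathbf Z^d\setminus\{0\}$. It is smooth away from the origin, and near the origin it is $c_{d,s}|x|^{-s}$ plus a smooth function, with $c_{d,s}>0$ [15, Chapter VII]. The Coulomb case is $\gamma=2$. For $g=g_0$ and $V=0$, the difference between $N^{-2}\min\mathcal H_N$ and $\min\mathcal E_V$ is of order $N^{-\gamma/d}$ [6].

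Padilla-Garza [11] proved quantitative estimates on the partition function and on fluctuations for general kernels. His error is again $N^{-\gamma/d}$ when $\widehat g(m)\asymp|m|^{-\gamma}$ and the data are regular. Four of his five hypotheses are easy to check: symmetry, upper and lower bounds on $\widehat g$, and pointwise bounds on $g$ and $\nabla g$. The remaining one, *assumption 4* of [11, Definition 2.2], asks that
$$
p(x,t)=1+\sum_{m\ne0}e^{-t/\widehat g(m)}e^{2\pi i m\cdot x}
$$
be bounded below uniformly for small $t$. It is presented there as a mild technical condition, with no kernel known to violate it.

We ask how far those estimates extend without it. The exponent turns out to change, for the following reason. Take a lattice of $N$ points, and dig into $g_0$ a well of radius $\eta$ and depth $a$ at each of them. A lattice is its own difference set, so particles placed on it gain $a$ per pair. Keeping $k$ derivatives bounded requires $a\lesssim\eta^k$. The Fourier coefficients stay comparable to $|m|^{-\gamma}$ if the total mass $Na\eta^d$ of the wells is a small multiple of $\eta^\gamma$. The largest depth meeting both conditions is $a\asymp N^{-k/(s+k)}$, which exceeds $N^{-\gamma/d}$ exactly when $k<\gamma$.

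We show that a single kernel achieves this gain for all large $N$, that a logarithm appears at $k=\gamma$, and that no kernel in the class does worse. For $k<\gamma$ we also transfer the gain to macroscopic observables.

For example, in dimension three, smooth linear statistics $\sum_i f(x_i)$ of the Coulomb gas fluctuate by at most $O(N^{1/3})$ at fixed temperature [1, 14]. We find a Lipschitz perturbation of the Coulomb kernel, changing every Fourier coefficient by less than one percent, for which a fixed cosine statistic fluctuates at order $N^{1/2}$ for infinitely many $N$. This is the order for independent points, and no such perturbation gives more.

## 2. Main results

We write $|x|$ for the distance from $x$ to $0$ in $\mathbf T^d$, and $x^1$ for the first coordinate of $x$. We identify a measure with its density.

**Definition 2.1.** Let $k>0$ be real. An even function $g$ of mean zero belongs to $\mathcal R(s,k)$ if, for some constant $C$:

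- **(R1)** $C^{-1}|m|^{-\gamma}\le\widehat g(m)\le C|m|^{-\gamma}$ for $m\ne0$.
- **(R2)** $C^{-1}|x|^{-s}-C\le g(x)\le C|x|^{-s}$ for $x\ne0$.
- **(R3)** For each $x\ne0$ there is a polynomial $P_x$ of degree less than $k$ such that
$$|g(x+y)-P_x(y)|\le C|y|^k|x|^{-s-k}\qquad\text{for }|y|\le|x|/2 .$$

The kernel $g_0$ belongs to $\mathcal R(s,k)$ for every $k$. For $k=1$, (R3) says that $g$ is locally Lipschitz away from $0$, with $|\nabla g|\le C|x|^{-s-1}$. Thus, after adding a constant, every $g\in\mathcal R(s,1)$ satisfies all the hypotheses of [11] except possibly assumption 4.

The rate attached to this class is
$$
\varepsilon_N=\begin{cases}N^{-k/(s+k)}&\text{if }k<\gamma,\\ N^{-\gamma/d}(\log N)^{s/d}&\text{if }k=\gamma,\\ N^{-\gamma/d}&\text{if }k>\gamma.\end{cases}
$$

We work with potentials $V=-2g*\mu$, where $\mu$ is a bounded probability density. Then $\mu$ is the equilibrium measure, and $V=0$ corresponds to $\mu=1$. As in [11], we set
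$$
\mathrm F_N(X_N,\mu)=\frac1{N^2}\sum_{i\ne j}g(x_i-x_j)-\frac2N\sum_i g*\mu(x_i)+\int\mu\,(g*\mu),
$$
$$
\mathrm{Fluct}[f]=\int f\,\mathrm d(\mathrm{emp}_N-\mu),\qquad\|f\|_{W^\kappa}=\sum_m|m|^\kappa|\widehat f(m)| .
$$
Then $\mathcal H_N=N^2(\mathcal E_V(\mu)+\mathrm F_N(X_N,\mu))$. We abbreviate $\mathrm F_N=\mathrm F_N(X_N,1)$.

Our main results are two lower bounds.

**Theorem 2.2 (Lower bound for the partition function).** *Let $0<k\le\gamma$ and $\delta_0>0$. There are $g\in\mathcal R(s,k)$ and $c,C>0$ such that $|\widehat g-\widehat g_0|\le\delta_0\widehat g_0$ and, for all large $N$ and all $\beta>0$,*
$$
\inf_{X_N}\mathrm F_N\le-c\,\varepsilon_N,\qquad\frac{\log Z^0_{N,\beta}}{N^2\beta}\ge c\,\varepsilon_N-C\,\frac{\log N}{\theta}.
$$

We prove this in Section 7. The next theorem assumes that
$$
\theta\,\varepsilon_N/\log N\to\infty. \tag{2.1}
$$
For $k<\gamma$, this covers fixed $\beta$ and also the usual scaling $\beta\asymp N^{-s/d}$.

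**Theorem 2.3 (Lower bound for fluctuations).** *Let $0<k<\gamma$ and $\delta_0>0$. There are $g\in\mathcal R(s,k)$ with $|\widehat g-\widehat g_0|\le\delta_0\widehat g_0$, a constant $c>0$, and positive integers $N_j\to\infty$ and $m_j$, with*
$$
m_j=1\ \text{ for odd }j,\qquad m_j\asymp\varepsilon_{N_j}^{-1/\gamma}\ \text{ for even }j,
$$
*such that the following holds. If $V=0$ and (2.1) holds, then for all large $j$ and $N=N_j$,*
$$
\mathbb E\left|\mathrm{Fluct}[\cos(4\pi m_jx^1)]\right|\ge c\,m_j^\gamma\,\varepsilon_N .
$$
*In particular, for each $\kappa>0$ there is $c_\kappa>0$ such that, for infinitely many $N$,*
$$
\sup_{\|f\|_{W^\kappa}\le1}\mathbb E\left|\mathrm{Fluct}[f]\right|\ge c_\kappa\,\varepsilon_N^{\min\{1,\kappa/\gamma\}} .
$$
*If $k\ge1$, then $g-g_0$ is Lipschitz on the whole torus.*

We prove this in Section 8. These statistics have mean zero by translation invariance, so no change of centering reduces their order.

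Both lower bounds are optimal, by the following theorem. We put $\|f\|_g^2=\sum_{m\ne0}|\widehat f(m)|^2/\widehat g(m)$ and $\Delta_N=\varepsilon_N+1/\theta$.

**Theorem 2.4 (Upper bounds).** *Let $k>0$ and $g\in\mathcal R(s,k)$.*

*a) For every bounded real function $\mu$ with $\int\mu=1$, and every configuration of distinct points,*
$$\mathrm F_N(X_N,\mu)\ge-C\|\mu\|_{L^\infty}\,\varepsilon_N .$$

*In the remaining items, let $\beta>0$ and $V=-2g*\mu$, where $\mu$ is a probability density with $0<b\le\mu\le1/b$.*

*b) The partition function satisfies*
$$-\frac C\theta\le\frac{\log Z^V_{N,\beta}}{N^2\beta}+\mathcal E_V(\mu)\le C\varepsilon_N .$$

*c) For $\kappa>0$ and $f\in W^\kappa$,*
$$\mathbb E|\mathrm{Fluct}[f]|\le C\Delta_N^{\min\{1,\kappa/\gamma\}}\|f\|_{W^\kappa}.$$

*d) For real nonconstant $f\in W^\gamma$, $r\in\mathbf R$ and $t>0$,*
$$
\frac1{N^2\beta}\log\mathbb E\,e^{N^2\beta r\,\mathrm{Fluct}[f]}\le\frac{r^2}4\|f\|_g^2+C|r|\Delta_N\|f\|_{W^\gamma},
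$$
$$
\mathbf P_{N,\beta}\left(|\mathrm{Fluct}[f]|\ge C\Delta_N\|f\|_{W^\gamma}+t\right)\le2\exp\left(-N^2\beta t^2/\|f\|_g^2\right).
$$

*The constants depend only on $d,s,k$, the constant in Definition 2.1 and, in items b)–d), on $b$.*

We prove this in Section 6.

**Remark 1 (Consequences for assumption 4).** Take $k=1$, $V=0$ and $\beta=1$.

- If $s<d-1$, the error $N^{-\gamma/d}$ in [11, Lemma 2.5] is false without assumption 4. The optimal error in $\mathcal R(s,1)$ is $N^{-1/(s+1)}$.
- In the same range, the concentration bound [11, Theorem 2.8] is also false without assumption 4. For even $j$, the function $f=\cos(4\pi m_jx^1)$ has $\|f\|_{W^\gamma}\asymp\|f\|_g^2\asymp1/\varepsilon_N$. Since $N^{-\gamma/d}=o(\varepsilon_N)$, that bound would give $\mathrm{Fluct}[f]\to0$ in probability. This contradicts Theorem 2.3, because $|\mathrm{Fluct}[f]|\le1$.
- If $s=d-1$, the partition function estimate fails by exactly the factor $(\log N)^{s/d}$.
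- If $s>d-1$, the rate $N^{-\gamma/d}$ holds throughout $\mathcal R(s,1)$.

**Remark 2 (On the pointwise lower bound).** The lower bound in (R2) cannot simply be omitted. Without it the partition function may be infinite, as we show at the end of Appendix B.

## 3. Further work

1. Theorem 2.3 is restricted to $k<\gamma$ and to a subsequence. We do not know whether one kernel attains the fluctuation bound for all large $N$, and we do not claim that Theorem 2.4 c) is optimal for $k\ge\gamma$.
2. Our examples are not radial. For radial kernels a well is a spherical shell, and the optimal exponent should be related to counting repeated distances.
3. We do not treat logarithmic kernels, equilibrium measures with a free boundary, or two different exponents in (R1), all of which are allowed in [11].

## 4. Literature comparison

For the exact Riesz kernel, the order $N^{-\gamma/d}$ of the next-order energy was established by Petrache and Serfaty [13] for $s\ge d-2$, and by Hardin, Saff, Simanek and Su [6] on tori. Hess-Childs, Rosenzweig and Serfaty [8] proved the sharp lower bound on $\mathrm F_N$ for all $s$ and every bounded background.

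The extensions to other kernels closest to ours use a structural positivity condition. This is superharmonicity of the kernel or of an extension in [5, 10], a representation as a positive mixture of rescaled bumps in [8], and assumption 4 in [11]. The smearing argument of Nguyen, Rosenzweig and Serfaty [10] already balances $\eta^{-s}/N$ against a power of $\eta$, with an error that is not sharp for the Riesz kernel [8]. Theorem 2.2 shows that a balance of this kind gives the true order when only size and smoothness are assumed. Minimizers for Riesz-like kernels on the torus were also studied, by heat kernel mollification, in [9].

Bounding an energy through a positive definite minorant is the linear programming method [2, 16], and the splitting of $\mathrm F_N$ in Section 6 is that of [8]. Our minorant is built by averaging mollifications over several scales.

For fluctuations, see [14] in the Coulomb case, [12] for super-Coulombic Riesz gases, and [3] for Hilbert–Schmidt Riesz kernels at fixed $\theta$. The closest work is by Cohen and Hernández [1]. They resample one particle in order to bound the $L^1$ norm of the potential by the ground state energy, for general kernels. Lemma 5.5 and its use in Section 6 are a variational form of their idea. In Section 8 we use the same inequality to prove a lower bound.

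Our examples borrow two classical devices: narrow wells that favor a lattice, as for sticky discs [7], and thickened lattices at many scales, as in Falconer's example for distance sets [4]. We know of no earlier example, in a class such as $\mathcal R(s,k)$, for which the Riesz rate fails.

## 5. Preliminaries

Let $\Lambda_n=(n^{-1}\mathbf Z^d)/\mathbf Z^d$. Fix an even Schwartz function $\chi$ on $\mathbf R^d$ with $0\le\widehat\chi\le1$, $\widehat\chi=1$ on $B(0,1)$, and $\widehat\chi=0$ outside $B(0,2)$. Put $\chi_t=t^{-d}\chi(\cdot/t)$ and $g^t=g*\chi_t$, so that $\widehat{g^t}(m)=\widehat g(m)\widehat\chi(tm)$.

If $g\in\mathcal R(s,k)$, then $P_x(0)=g(x)$ and $|P_x|\le C|x|^{-s}$ on $B(0,|x|/2)$. The coefficients of $P_x$ of degree $i$ are therefore $O(|x|^{-s-i})$. In particular,
$$
|g(x+y)-g(x)|\le C|x|^{-s}(|y|/|x|)^{\min\{k,1\}}\qquad\text{for }|y|\le|x|/2. \tag{5.1}
$$

The first two lemmas are proved in Appendix A.

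**Lemma 5.1.** *Let $g\in\mathcal R(s,k)$ and $0<t\le1$. Then*
$$
|g^t|\le Ct^{-s},\qquad|g(x)-g^t(x)|\le C|x|^{-s}\min\{1,(t/|x|)^k\}. \tag{5.2}
$$
*If $k=d$, $n\ge10$, and $l\in\mathbf Z^d$ is either zero or at distance more than $n/5$ from $n\mathbf Z^d$, then*
$$
\Big|\sum_{z\in\Lambda_n\setminus\{0\}}g(z)e^{2\pi il\cdot z}\Big|\le Cn^s. \tag{5.3}
$$

**Lemma 5.2 (Minorant).** *Let $g\in\mathcal R(s,k)$. There is $\eta_0>0$ such that for each $0<\eta\le\eta_0$ there is an even trigonometric polynomial $G\le g$ with*
$$
0\le\widehat G(m)\le\widehat g(m)\ \ (m\ne0),\qquad G(0)\le C\eta^{-s},\qquad\int(g-G)\le C\tau(\eta).
$$
*Here $\tau(\eta)=\eta^{\min\{k,\gamma\}}$ if $k\ne\gamma$, and $\tau(\eta)=\eta^\gamma\log(1/\eta)$ if $k=\gamma$.*

A *well* with center $z$, radius $\eta<1/4$ and depth $a>0$ is a function $a\,\phi((x-z)/\eta)$ on $\mathbf T^d$, whose *profile* $\phi$ is smooth and supported in the unit ball. The next lemma is proved in Appendix B.

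**Lemma 5.3 (Kernels with wells).** *Let $k\le\gamma$. Let $w=\sum_jw_j$ be even, where $w_j$ is a finite sum of wells of radius $\eta_j$, and $\eta_{j+1}\le\eta_j/2$. Suppose that:*

1. *the wells have pairwise disjoint supports, and their profiles have $C^d$ norm at most $C_0$;*
2. *a well of $w_j$ with center $z$ has depth at most $C_0\eta_j^k(\eta_j+|z|)^{-s-k}$;*
3. *the depths of the wells of $w_j$ sum to at most $C_0\eta_j^{-s}$.*

*Then, for all small $\delta>0$, the kernel*
$$
g=g_0-\delta\Big(w-\int w\Big) \tag{5.4}
$$
*belongs to $\mathcal R(s,k)$ and satisfies $|\widehat g-\widehat g_0|\le C\delta\,\widehat g_0$. The threshold for $\delta$ and all constants depend only on $d,s,k,C_0$.*

From now on, $\phi$ is a fixed even profile with $0\le\phi\le\phi(0)=1$ and $\widehat\phi\ge0$. A normalized self-convolution of an even nonnegative bump will do.

**Lemma 5.4.** *Let $g\in\mathcal R(s,k)$ and $V=0$. If the points of a configuration $Y_N$ are at mutual distance at least $N^{-2}$, then*
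$$
\mathbb E\,\mathrm F_N\le-\frac{\log Z^0_{N,\beta}}{N^2\beta}\le\mathrm F_N(Y_N,1)+\frac CN+C\frac{\log N}\theta .
$$

*Proof.* A probability density $\rho$ on a space of volume one satisfies $\int\rho\log\rho\ge0$. For the Gibbs density, this is the first inequality. By (5.1), moving each point of $Y_N$ by at most $N^{-P}$ changes $\mathrm F_N$ by at most $C/N$, if $P$ is a large constant. The configurations so obtained have volume at least $e^{-CN\log N}$, which gives the second inequality. ∎

**Lemma 5.5 (Resampling one particle).** *Let $g\in\mathcal R(s,k)$ and $V=-2g*\mu$, with $\mu$ a bounded probability density. Put*
$$H=\frac1N\sum_{i<N}g(\cdot-x_i)-g*\mu .$$
*Let $\rho$ be a probability density, bounded by a constant $B$, that depends measurably on $x_1,\dots,x_{N-1}$. Then*
$$
\mathbb E\,\mathrm F_N(X_N,\mu)\le\mathbb E\int H(\rho-\mu)+\frac{\log B}{2\theta}+\frac{\|g*\mu\|_{L^\infty}}N .
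$$

*Proof.* Given the other points, $x_N$ has density proportional to $e^{-2\theta H}$. This density minimizes $\int H\rho'+\frac1{2\theta}\int\rho'\log\rho'$ among probability densities $\rho'$, and its entropy term is nonnegative. Hence $\mathbb EH(x_N)\le\mathbb E\int H\rho+\frac{\log B}{2\theta}$. By exchangeability,
$$
\mathbb EH(x_N)-\mathbb E\int H\mu=\mathbb E\,\mathrm F_N(X_N,\mu)+\frac1N\mathbb E\,g*\mu(x_N),
$$
and the claim follows. ∎

## 6. Proof of the upper bounds

This section proves Theorem 2.4.

**Step 1:** Energy.

Take $G$ from Lemma 5.2 and put $D=g-G$. Both $D$ and $\widehat D$ are nonnegative. The quantity $\mathrm F_N(X_N,\mu)$ is linear in the kernel. The contribution of $G$ is
$$
\sum_{m\ne0}\widehat G(m)\,|\widehat{\mathrm{emp}_N}(m)-\widehat\mu(m)|^2-\frac{G(0)}N\ge-\frac{C\eta^{-s}}N .
$$
In the contribution of $D$, only the cross term can be negative, and it is at least $-2\|\mu\|_{L^\infty}\int D$. Therefore
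$$
\mathrm F_N(X_N,\mu)\ge-C\|\mu\|_{L^\infty}\left(\eta^{-s}/N+\tau(\eta)\right).
$$
Choose $\eta=\eta_0N^{-1/(s+\min\{k,\gamma\})}$ if $k\ne\gamma$, and $\eta=\eta_0(N\log N)^{-1/d}$ if $k=\gamma$. This gives item a).

**Step 2:** Partition function.

The quantity in item b) equals
$$
\mathcal K(\mu):=\frac1{N^2\beta}\log\int e^{-N^2\beta\,\mathrm F_N(X_N,\mu)}\,\mathrm dX_N .
$$
Item a) bounds it from above. Under $\mu^{\otimes N}$, the mean of $\mathrm F_N(X_N,\mu)$ is $-\frac1N\int\mu\,(g*\mu)\le0$. Jensen's inequality then gives $\mathcal K(\mu)\ge-\frac1\theta\int\mu\log\mu\ge-C/\theta$.

**Step 3:** Mean size of fluctuations.

Apply Lemma 5.5 with $\rho=\mu-\frac b2\left(\operatorname{sgn}H-\int\operatorname{sgn}H\right)$, a probability density bounded by $2/b$. Since $\int H=0$, we have $\int H(\rho-\mu)=-\frac b2\|H\|_{L^1}$. Item a) and the inequality $1/N\le C\varepsilon_N$ yield
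$$
\mathbb E\|H\|_{L^1}\le C\Delta_N. \tag{6.1}
$$
Taking Fourier coefficients and using (R1), we obtain for $m\ne0$
$$
\mathbb E|\widehat{\mathrm{emp}_N}(m)-\widehat\mu(m)|\le\min\{2,C\Delta_N|m|^\gamma\}\le C\Delta_N^{\min\{1,\kappa/\gamma\}}|m|^\kappa .
$$
Summing against $|\widehat f(m)|$ proves item c).

**Step 4:** Laplace transform and concentration.

Let $Lf$ have mean zero and Fourier coefficients $\widehat f(m)/\widehat g(m)$ for $m\neq0$. Then $\|Lf\|_{L^\infty}\le C\|f\|_{W^\gamma}$. For $\mu_r=\mu+\frac r2Lf$, expanding the square gives
$$
\mathrm F_N(X_N,\mu_r)=\mathrm F_N(X_N,\mu)-r\,\mathrm{Fluct}[f]+\frac{r^2}4\|f\|_g^2 .
$$
For the first inequality in item d), it thus suffices to show that $\mathcal K(\mu_r)-\mathcal K(\mu)\le C|r|\Delta_N\|f\|_{W^\gamma}$.

Suppose that $|r|\|f\|_{W^\gamma}\le c$, with $c$ so small that $b/2\le\mu_r\le2/b$. The derivative $\frac{\mathrm d}{\mathrm dr}\mathcal K(\mu_r)$ is the mean of $\int f\,\mathrm d(\mathrm{emp}_N-\mu_r)$ under the Gibbs measure with potential $-2g*\mu_r$. Item c) bounds its modulus by $C\Delta_N\|f\|_{W^\gamma}$, and we integrate in $r$.

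If instead $|r|\|f\|_{W^\gamma}>c$, items a) and b) give
$$
\mathcal K(\mu_r)-\mathcal K(\mu)\le C(1+|r|\|f\|_{W^\gamma})\varepsilon_N+C/\theta\le C|r|\Delta_N\|f\|_{W^\gamma}.
$$
The tail bound follows from Markov's inequality with $r=\pm2t/\|f\|_g^2$. ∎

## 7. Proof of the lower bound for the partition function

This section proves Theorem 2.2. We place wells on all dyadic lattices, and discard those that meet an earlier well.

**Step 1:** Construction.

For $j\ge1$, put $M_j=2^{jd}$ and
$$
\eta_j=c_0M_j^{-1/(s+k)}\ \text{ if }k<\gamma,\qquad\eta_j=c_0(jM_j)^{-1/d}\ \text{ if }k=\gamma,
$$
where $c_0\le1/8$ is chosen in Step 2. Then $\eta_j\le2^{-j}/8$, $\eta_{j+1}\le\eta_j/2$ and $2^j\eta_j\to0$.

Inductively, let $S_j$ be the set of $z\in\Lambda_{2^j}\setminus\{0\}$ such that $\overline B(z,\eta_j)$ meets no ball $\overline B(z',\eta_i)$ with $z'\in S_i$ and $i<j$. These sets are symmetric. Define
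$$
w_j(x)=\sum_{z\in S_j}\eta_j^k|z|^{-s-k}\,\phi\Big(\frac{x-z}{\eta_j}\Big),\qquad T_j=\sum_{z\in S_j}\eta_j^k|z|^{-s-k}.
$$
The sum of $|z|^{-s-k}$ over $\Lambda_{2^j}\setminus\{0\}$ is $O(M_j)$ if $k<\gamma$, and $O(jM_j)$ if $k=\gamma$. In both cases $T_j\le C\eta_j^{-s}$. Lemma 5.3 therefore applies, and we let $g$ be the kernel (5.4) with $\delta$ small.

**Step 2:** Enough wells survive.

We claim that $T_j\ge c\eta_j^{-s}$ for large $j$.

Let $2\le l\le j/2$. Call $z$ a *candidate* if $z\in\Lambda_{2^j}\setminus\Lambda_{2^{j-1}}$ and $2^{-l-1}<|z|\le2^{-l}$. For large $j$ there are at least $c_12^{-ld}M_j$ candidates, where $c_1>0$ depends only on $d$.

A center $z'\in S_i$ with $i<j$ can exclude only candidates within distance $2\eta_i$ of it. There are none if $2\eta_i<2^{-j}$. Otherwise there are at most $(4\eta_i2^j+1)^d\le6^d\eta_i^dM_j$.

If $z'$ does exclude a candidate, then $|z'|\le2^{-l}+2\eta_i\le2^{-l}+|z'|/2$, so $2^{-i}\le|z'|\le2^{1-l}$. Hence $i\ge l-1$, and $S_i$ contains at most $6^d2^{-ld}M_i$ such centers. The number of excluded candidates is therefore at most
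$$
36^d\,2^{-ld}M_j\sum_{i=l-1}^{j-1}M_i\eta_i^d .
$$
If $k<\gamma$, the last sum is geometric and at most $Cc_0^d$. If $k=\gamma$, its terms are $c_0^d/i$, and it is at most $8c_0^d$ provided $l\ge j/4$. In both cases, choosing $c_0$ small ensures that at least half of the candidates lie in $S_j$.

For $k<\gamma$, take $l=2$ to get $T_j\ge c\eta_j^kM_j$. For $k=\gamma$, sum over $j/4\le l\le j/2$ to get $T_j\ge c\eta_j^\gamma jM_j$. Both bounds are of order $\eta_j^{-s}$, as claimed.

**Step 3:** Energy estimate.

Given a large $N$, choose $j$ with $M_{j-1}<N\le M_j$, and put $n=2^j$. For $i<j$, the wells of $w_i$ are centered on $\Lambda_n$. Since $\widehat\phi\ge0$, Poisson summation gives
$$
\sum_{z\in\Lambda_n}w_i(z)\ge M_j\int w_i\qquad(i<j).
$$
For the other generations we use $w_i\ge0$, the identity $\sum_{z\in\Lambda_n}w_j(z)=T_j$, and the bound
$$M_j\sum_{i\ge j}\int w_i\le CM_j\eta_j^\gamma\le Cn^s .$$
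Note also that $w(0)=0$. Together with (5.3) for $g_0$, these facts give
$$
\sum_{z\in\Lambda_n\setminus\{0\}}g(z)\le Cn^s-\delta T_j\le-c\eta_j^{-s},
$$
where we used $n\eta_j\to0$.

Now choose $N$ distinct points of $\Lambda_n$ uniformly at random. Each difference is uniform on $\Lambda_n\setminus\{0\}$, so the mean of $\mathrm F_N$ is at most $-c\eta_j^{-s}/M_j\le-c\varepsilon_N$. Some choice $Y_N$ does at least this well. Lemma 5.4 applied to $Y_N$ completes the proof, since $1/N=o(\varepsilon_N)$. ∎

**Remark 3.** For $k=1<\gamma$, replacing $w_j$ by $w_j/j$ makes $g$ continuously differentiable away from $0$, and the same proof gives the lower bound $c\varepsilon_N/\log N$. The exponent is thus the same if the gradient bound is read in the classical sense.

## 8. Proof of the lower bound for fluctuations

This section proves Theorem 2.3. We let the depth of a well depend on the parity of its site, so that each particle carries a spin. At low temperature the spins order, and the attraction felt by a particle then varies across the torus. Lemma 5.5 forces the density to respond to this variation.

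**Step 1:** Construction.

We choose even integers $n_j$ inductively, with $n_1$ large and $n_{j+1}\ge n_j^2$. Put
$$
\eta_j=n_j^{-d/(s+k)},\qquad a_j=\eta_j^k,\qquad m_j=\begin{cases}1&j\text{ odd},\\ \lfloor a_j^{-1/\gamma}\rfloor&j\text{ even}.\end{cases}
$$
Because $k<\gamma$, each of $n_j\eta_j$, $n_j^{-\gamma}/a_j$ and $m_j/n_j$ is bounded by a fixed negative power of $n_j$. Define
$$
\Phi_j(x)=\sum_{z\in\Lambda_{n_j}}\phi\Big(\frac{x-z}{\eta_j}\Big),\qquad v_j(x)=\cos(\pi n_jx^1)\cos(2\pi m_jx^1),\qquad W_j=32+v_j .
$$
For $n_1$ large, the supports of all the $\Phi_j$ have total measure less than $10^{-4}$. So, before choosing $n_j$, we can fix a smooth even function $\xi_j$ with values in $[0,1]$ that vanishes near $\bigcup_{i<j}\operatorname{supp}\Phi_i$ and satisfies $\int(1-\xi_j)\le10^{-4}$. Set
$$
w_j=a_j\,\xi_j\,\Phi_j\,W_j .
$$

Below, $C_j$ denotes any of finitely many constants that are determined before $n_j$ is chosen, such as norms of $\xi_j$. We take $n_j$ so large that $C_j\le\log n_j$. Constants $C$ and $c$ do not depend on $j$.

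The function $w_j$ is a sum of $n_j^d$ wells of depth $a_j$, and $n_j^da_j=\eta_j^{-s}$. Their profiles $\phi(y)\,(\xi_jW_j)(z+\eta_jy)$ are uniformly bounded in $C^d$. Lemma 5.3 thus applies with a constant $C_0$ independent of our choices, and a small $\delta$ can be fixed in advance. Let $g$ be the kernel (5.4). If $k\ge1$, the wells are uniformly Lipschitz and have disjoint supports, so $g-g_0$ is Lipschitz.

Fix a large $j$, and drop it from $n,\eta,a,m,\Phi,v,W,\xi$. All $o(\cdot)$ terms refer to $j\to\infty$ and are uniform in the configuration. Put
$$\widetilde g=g_0-\delta\sum_{i<j}\Big(w_i-\int w_i\Big).$$
Since $\int w_j\le Ca(n\eta)^d$ and $\sum_{i>j}a_i=o(a)$, we have, uniformly on the torus,
$$
g=\widetilde g-\delta w_j+o(a). \tag{8.1}
$$
By Lemma 5.3, $\widetilde g$ satisfies (R1) and (R2) uniformly in $j$. As $\widetilde g-g_0$ is smooth, $\widetilde g$ belongs to $\mathcal R(s,d)$ with constant $C_j$.

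**Step 2:** Choice of $N_j$.

Let $\alpha=2^{-d-2}10^{-4}$. Form a random set $Y\subset\Lambda_n$ by including each site $z$ independently with probability $\alpha(1+v(z))$. On $\Lambda_n$, the function $v$ has average $0$, the function $v^2$ has average $1/2$, and $v(\cdot)\,v(\cdot+z)$ has average $v(z)/2$. The mean of $\sum_{z\ne z'\in Y}g(z-z')$ is therefore
$$
(\alpha n^d)^2\cdot n^{-d}\sum_{z\in\Lambda_n\setminus\{0\}}g(z)\Big(1+\frac{v(z)}2\Big).
$$
The frequencies of $v$ are $\pm(n/2\pm m)e_1$. By (5.3), $\widetilde g$ contributes $O(C_jn^{-\gamma})=o(a)$ to the normalized sum. Next, $\Phi=1$ on $\Lambda_n$, and $W(1+v/2)$ is at most $50$ and has average $32.25$ there. So $w_j$ contributes at least $(32.25-50\cdot10^{-4}-o(1))\,a$. By (8.1), the mean is at most $-32.24\,\delta a(\alpha n^d)^2$.

By Hoeffding's inequality, $\big||Y|-\alpha n^d\big|\le n^{2d/3}$ outside an event of probability at most $2\exp(-2n^{d/3})$. The pair sum is always $O(n^{3d})$. Hence some realization has cardinality $N=(1+o(1))\alpha n^d$ and satisfies $\mathrm F_N(Y,1)\le-32.23\,\delta a$.

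We define $N_j$ to be this $N$. Then $a\asymp\varepsilon_N$. By Lemma 5.4 and (2.1),
$$
\mathbb E\,\mathrm F_N\le-32.22\,\delta a. \tag{8.2}
$$

**Step 3:** Consequences of equilibrium.

Put
$$
\nu=\frac1{N-1}\sum_{i<N}\delta_{x_i},\qquad\Gamma=\iint(\Phi W)(x-y)\,\mathrm d\nu(x)\,\mathrm d\nu(y)\in[0,33],\qquad u=|\widehat\nu(2me_1)| .
$$
By Theorem 2.4 a), the contribution of $\widetilde g$ to $\mathrm F_N$ is at least $-C_jN^{-\gamma/d}=-o(a)$. Since $0\le w_j\le a\Phi W$, (8.1) gives $\mathrm F_N\ge-\delta a(\Gamma+o(1))$.

This has two consequences. First, by (8.2),
$$
\mathbb E\,\Gamma\ge32.2. \tag{8.3}
$$
Second, Lemma 5.5 applies with $H=\frac{N-1}N\,g*\nu$. Using (2.1), every probability density $\rho\le N^C$ depending on $x_1,\dots,x_{N-1}$ satisfies
$$
\mathbb E\int(g*\nu)\,\rho\ge-\delta a\,(\mathbb E\,\Gamma+o(1)). \tag{8.4}
$$

By (6.1), we also have $\mathbb E\|g*\nu\|_{L^1}\le Ca$, and hence $\mathbb E|\widehat\nu(l)|\le Ca|l|^\gamma$ for $l\ne0$. With $q'=\|(1-\xi)*\nu\|_{L^\infty}$, it follows that
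$$
\mathbb E\|\widetilde g*\nu\|_{L^1}\le Ca,\qquad\mathbb E\,q'\le10^{-4}+Ca\|\xi\|_{W^\gamma}=10^{-4}+o(1). \tag{8.5}
$$

**Step 4:** A test density that gains more than the average particle.

*Substep 4.1: Spins.* Let $q=\iint(1-\Phi(x-y))\,\mathrm d\nu(x)\,\mathrm d\nu(y)$. Let $x_*$ be the first of the points $x_1,\dots,x_{N-1}$ at which $(1-\Phi)*\nu\le q$. By periodicity, this inequality holds on all of $x_*+\Lambda_n$. Put
$$\sigma(x)=\cos(\pi n(x^1-x_*^1)),\qquad\sigma'(x)=\sin(\pi n(x^1-x_*^1)),$$
so that
$$
v(x-y)=\big(\sigma(x)\sigma(y)+\sigma'(x)\sigma'(y)\big)\cos(2\pi m(x^1-y^1)). \tag{8.6}
$$
Define $A,A'\in[0,1]$, a phase $\vartheta$ and a function $\zeta$ by
$$
Ae^{i\vartheta}=\int\sigma(y)e^{2\pi imy^1}\mathrm d\nu,\qquad A'=\Big|\int\sigma'(y)e^{2\pi imy^1}\mathrm d\nu\Big|,\qquad\zeta(x)=\cos(2\pi mx^1-\vartheta).
$$
Wherever $\Phi(x_*-y)>0$ we have $|\sigma'(y)|\le\pi n\eta$. Hence $A'^2\le A'\le q+o(1)$. Using $W\ge31$ and (8.6),
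$$
\Gamma\le32+A^2+A'^2-31q\le32+A^2-30q+o(1).
$$
Moreover $A=\int\sigma\zeta\,\mathrm d\nu$, so $A^2\le\int\zeta^2\,\mathrm d\nu\le(1+u)/2$. Thus $A\le2^{-1/2}+u$, and so $A^2\le2^{-1/2}A+u$. Since $1.1\cdot2^{-1/2}<8/(3\pi)$, we conclude that
$$
1.1\,(\Gamma-32)\le\frac8{3\pi}A-33q+1.1u+o(1). \tag{8.7}
$$

*Substep 4.2: Definition of $\rho$.* Let $\varphi=2\zeta^2=1+\cos(4\pi mx^1-2\vartheta)$. This is a probability density, and $\int|\zeta|\varphi=8/(3\pi)$.

Partition the torus into cubes $Q$ of side $2/n$, each made of $2^d$ cubes of side $1/n$ centered at points of $x_*+\Lambda_n$. The function $\sigma$ takes both values $\pm1$ at these $2^d$ points, and $\zeta$ varies by $O(m/n)$ on $Q$. One of the points, $z_Q$, therefore satisfies
$$\sigma(z_Q)\zeta(z_Q)\ge\sup_Q|\zeta|-o(1).$$
Call $Q$ *empty* if it contains none of $x_1,\dots,x_{N-1}$. On an empty cube, let $\rho$ spread the mass $\int_Q\varphi$ uniformly over $B(z_Q,\eta^2)$. On the other cubes, let $\rho=\varphi$. Then $\rho\le N^C$, and $\rho$ and $\varphi$ give the same mass to every cube.

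*Substep 4.3: The gain.* For $z\in x_*+\Lambda_n$, (8.6) gives $W*\nu(z)=32+A\sigma(z)\zeta(z)$. Also $1-\xi\Phi\le(1-\xi)+(1-\Phi)$ and $W\le33$, and $\xi\Phi W$ is $C/\eta$-Lipschitz. So on $B(z_Q,\eta^2)$,
$$
a^{-1}w_j*\nu\ge32+A\sup_Q|\zeta|-33q-33q'-o(1).
$$
On the nonempty cubes we use only $w_j\ge0$. Their total $\varphi$-mass is at most $2N(2/n)^d\le10^{-4}$. Consequently
$$
a^{-1}\int(w_j*\nu)\,\rho\ge32+\frac8{3\pi}A-33q-33q'-33\cdot10^{-4}-o(1).
$$
Insert (8.7), take expectations, and use (8.5) and (8.3). For large $j$ we obtain
$$
\begin{aligned}
a^{-1}\,\mathbb E\int(w_j*\nu)\,\rho&\ge\mathbb E\,\Gamma+0.1\,(\mathbb E\,\Gamma-32)-1.1\,\mathbb Eu-66\cdot10^{-4}-o(1)\\
&\ge\mathbb E\,\Gamma+0.01-1.1\,\mathbb Eu .
\end{aligned}\tag{8.8}
$$

**Step 5:** The cost of the test density.

We claim that
$$
\mathbb E\int(\widetilde g*\nu)\,\rho\le Cm^{-\gamma}\,\mathbb Eu+o(a). \tag{8.9}
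$$
By (R1), $\int(\widetilde g*\nu)\varphi\le Cm^{-\gamma}u$. It remains to replace $\varphi$ by $\rho$. Let $t=(a^{1/\gamma}/n)^{1/2}$, so that $1/(nt)$ and $t^\gamma/a$ are negative powers of $n$. We split $\widetilde g=\widetilde g^{\,t}+(\widetilde g-\widetilde g^{\,t})$.

On each cube, $\rho-\varphi$ has integral zero and total variation $O(n^{-d})$. Bounding the oscillation of $\chi_t$ on each cube by its gradient gives $\|\chi_t*(\rho-\varphi)\|_{L^\infty}\le C/(nt)$. By (8.5),
$$
\mathbb E\Big|\int(\widetilde g^{\,t}*\nu)(\rho-\varphi)\Big|\le\frac C{nt}\,\mathbb E\|\widetilde g*\nu\|_{L^1}=o(a).
$$

For the other part, note that $(\rho+\varphi)(B(x_i,R))\le CR^d$ for every $i<N$ and every $R>0$. For $R\ge1/(4n)$, this follows from the masses of the cubes. For smaller $R$, the ball misses $B(z_Q,\eta^2)$ for every empty cube $Q$, so $\rho\le2$ on it. Apply (5.2) to $\widetilde g$ with $k=d$, and sum over dyadic annuli around $x_i$. This gives
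$$
\int|\widetilde g-\widetilde g^{\,t}|(x-x_i)\,(\rho+\varphi)(x)\,\mathrm dx\le C_jt^\gamma=o(a).
$$
Averaging over $i<N$ proves (8.9).

**Step 6:** Conclusion.

Insert (8.1), (8.8) and (8.9) into (8.4). The terms $\mathbb E\,\Gamma$ cancel, and we are left with
$$
(Cm^{-\gamma}+1.1\,\delta a)\,\mathbb Eu\ge(0.01-o(1))\,\delta a .
$$
Since $a\le m^{-\gamma}$, this gives $\mathbb Eu\ge c\,a\,m^\gamma$. The same bound holds for $\mathbb E|\widehat{\mathrm{emp}_N}(2me_1)|$, which differs from $\mathbb Eu$ by at most $2/N=o(a)$.

By translation invariance, the law of $\widehat{\mathrm{emp}_N}(2me_1)$ is invariant under rotations of $\mathbf C$. Its real part is $\mathrm{Fluct}[\cos(4\pi mx^1)]$, so
$$
\mathbb E\left|\mathrm{Fluct}[\cos(4\pi mx^1)]\right|=\frac2\pi\,\mathbb E|\widehat{\mathrm{emp}_N}(2me_1)|\ge c\,m^\gamma\varepsilon_N .
$$
Finally, $\|\cos(4\pi mx^1)\|_{W^\kappa}=(2m)^\kappa$. The statement about $W^\kappa$ follows by taking $j$ odd if $\kappa\ge\gamma$, and $j$ even if $\kappa<\gamma$. ∎

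## 9. Appendix A: Regularization by averaging over scales

*Proof of Lemma 5.1.* By (R1), $|g^t|\le C\sum_{0<|m|\le2/t}|m|^{-\gamma}\le Ct^{-s}$. With (R2), this also proves the second bound in (5.2) when $|x|\le t$.

Let $|x|>t$. Since $\int\chi=1$ and all higher moments of $\chi$ vanish,
$$
g^t(x)-g(x)=\int_{\mathbf R^d}\big(g(x+y)-P_x(y)\big)\chi_t(y)\,\mathrm dy .
$$
By (R3), the region $|y|\le|x|/2$ contributes $O(t^k|x|^{-s-k})$. The term $P_x$ contributes the same on the complementary region, because there $|P_x(y)|\le C|y|^k|x|^{-s-k}$. For the remaining term we have
$$
|\chi_t(y)|\le Ct^k|y|^{-d-k},\qquad\int_{|y|\le R}|g(x+y)|\,\mathrm dy\le CR^d|x|^{-s}\quad(R\ge|x|/2).
$$
Summing over dyadic values of $R$ proves (5.2).

For (5.3), take $t=10/n$. The spectrum of $g^t$ lies in $\{0<|m|\le n/5\}$, so $\sum_{z\in\Lambda_n}g^t(z)e^{2\pi il\cdot z}=0$. The left side of (5.3) is thus at most
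$$|g^t(0)|+Ct^d\sum_{z\in\Lambda_n\setminus\{0\}}|z|^{-s-d}\le Cn^s. \qquad ∎$$

*Proof of Lemma 5.2.* By (R2), we can choose $\eta_0\le1/2$ so that $g(x)\ge c|x|^{-s}$ for $|x|\le\eta_0$.

**Step 1:** Averaging makes the overshoot small.

For a large integer $L$, put
$$
\overline g=\frac1L\sum_{l=0}^{L-1}g^{2^{-l}\eta},\qquad\Omega(x)=\eta^k\max\{\eta,|x|\}^{-s-k}.
$$
We claim that
$$
g-\overline g\ge-\frac{C_1}L\,\Omega,\qquad\text{with }C_1\text{ independent of }L\text{ and }\eta. \tag{9.1}
$$
For $|x|\ge\eta$, this follows by summing the geometric series given by (5.2).

For $|x|<\eta$, let $J$ be the number of scales $t=2^{-l}\eta$, $0\le l<L$, that exceed $|x|$. For these scales, $g(x)-g^t(x)\ge c|x|^{-s}-Ct^{-s}$. For the others, $g(x)-g^t(x)\ge-Ct^k|x|^{-s-k}$. Both error series are geometric, so
$$
L\,(g-\overline g)(x)\ge(cJ-C)|x|^{-s}.
$$
Let $J_0=\lceil C/c\rceil$ and assume $L\ge J_0$. If $J\ge J_0$, the right side is nonnegative. If $J<J_0$, then $|x|\ge2^{-J_0}\eta$, and the right side is at least $-C2^{sJ_0}\eta^{-s}$. This proves (9.1).

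**Step 2:** Absorbing the overshoot.

Fix an even Schwartz function $\psi\ge0$ with $\psi\ge1$ on $\overline B(0,1)$, whose Fourier transform is nonnegative and supported in $B(0,1)$. A large multiple of the squared Fourier transform of an even nonnegative bump supported in $B(0,1/8)$ has these properties. Define
$$
K(x)=\sum_R\eta^kR^{-s-k}\sum_{p\in\mathbf Z^d}\psi\Big(\frac{x+p}R\Big),
$$
where $R$ runs over the numbers $2^i\eta\le\sqrt d$ with $i\ge0$. Keeping only the least $R\ge\max\{\eta,|x|\}$ shows that $K\ge2^{-s-k}\Omega$. Moreover,
$$
\widehat K(m)=\sum_R(\eta/R)^kR^\gamma\,\widehat\psi(Rm)\ge0 .
$$
It follows that $\widehat K(0)\le C\tau(\eta)$, that $\widehat K(m)=0$ for $|m|\ge1/\eta$, and that
$$\widehat K(m)\le C\sum_{R\le1/|m|}R^\gamma\le C|m|^{-\gamma}\qquad(m\ne0).$$

Set $G=\overline g-2^{s+k}C_1L^{-1}K$. By (9.1), $G\le g$. The Fourier coefficients of $\overline g$ lie between $0$ and $\widehat g(m)$, and equal $\widehat g(m)$ for $|m|\le1/\eta$. By (R1), we can therefore fix $L$, independently of $\eta$, so that $0\le\widehat G(m)\le\widehat g(m)$ for all $m\ne0$. Finally, $G(0)\le\overline g(0)\le C2^{Ls}\eta^{-s}$ and $\int(g-G)\le C\widehat K(0)\le C\tau(\eta)$. ∎

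## 10. Appendix B: Construction of kernels

*Proof of Lemma 5.3.*

**Step 1:** Fourier coefficients.

Conditions 1 and 3 give $|\widehat w_j(m)|\le C\eta_j^\gamma(1+\eta_j|m|)^{-d}$. The radii decrease geometrically, so for $m\ne0$,
$$
|\widehat w(m)|\le C\sum_{\eta_j\le1/|m|}\eta_j^\gamma+C|m|^{-d}\sum_{\eta_j>1/|m|}\eta_j^{-s}\le C|m|^{-\gamma}. \tag{10.1}
$$
This proves the bound on $\widehat g-\widehat g_0$, and (R1) for small $\delta$.

**Step 2:** Pointwise bounds.

On the support of a well we have $|x|\le\eta_j+|z|$, so condition 2 bounds its depth by $C_0|x|^{-s}$. The supports are disjoint, hence $|w(x)|\le C|x|^{-s}$. This gives (R2) for small $\delta$.

**Step 3:** Smoothness.

Let $\omega$ be a well with center $z$, radius $\eta$ and depth $a$, and let $P^\omega_x$ be its Taylor polynomial of degree $\lceil k\rceil-1$ at $x$. Note that $\lceil k\rceil\le d$. Use Taylor's theorem when $|y|\le\eta$, and bound each term separately when $|y|>\eta$. For all $y$, this gives
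$$
|\omega(x+y)-P^\omega_x(y)|\le Ca(|y|/\eta)^k\le C|y|^k(\eta+|z|)^{-s-k}.
$$
The left side vanishes unless the support of $\omega$ contains $x$ or $x+y$. There are at most two such wells, and if $|y|\le|x|/2$, both satisfy $\eta+|z|\ge|x|/2$. So $w$ satisfies (R3) with $P_x=\sum_\omega P^\omega_x$, a sum with at most one nonzero term. Since $g_0$ satisfies (R3), so does $g$. ∎

*Justification of Remark 2.* Fix a small $r>0$. Let $w$ be the sum of the wells with profile $\phi$, centers $\pm z_j=\pm8^{-j}e_1$, radii $r|z_j|$ and depths $2c_{d,s}|z_j|^{-s}$, for $j\ge1$. The computation (10.1) gives $|\widehat w(m)|\le Cr^s|m|^{-\gamma}$, with $C$ independent of $r$.

For small $r$, the kernel $g=g_0-w+\int w$ thus satisfies (R1). It also satisfies (R3) and $|g|\le C|x|^{-s}$, with constants depending on $r$. However, for large $j$ we have $g\le-c|z_j|^{-s}$ on a ball of radius $c|z_j|$ around $z_j$. Hence $Z^0_{2,\beta}=\infty$ for every $\beta>0$.
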